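# The Exact Minimax Risk for Intransitive Pairwise Comparisons: Constant, Estimator and Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Chen (2026) model pairwise comparisons among $n$ players by a skew-symmetric logit matrix with nuclear norm at most $C_nn$. They determine the minimax error for the winning probabilities up to a constant factor, when each player has at least of order $\log n$ matches and each pair meets a bounded number of times. In this paper, we determine the risk itself. If pairs are sampled at a common rate and each player has about $d$ matches, it equals $(1+o(1))\,C_n/\sqrt{54d}$. The formula holds when the sampling rate tends to zero or the number of possible meetings per pair diverges, and $d$ may grow arbitrarily slowly. It is the same for squared error, squared Hellinger distance and one quarter of the symmetrized Kullback–Leibler divergence, with no bound on individual logits. For every $\varepsilon>0$, it is attained within a factor $1+\varepsilon$, without knowledge of $C_n$, by solving a bounded number of convex programs. In the remaining dense regime, we locate the risk within a factor $1.84$.

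## 1 Introduction

Match results and preference judgements are commonly analyzed with the models of Thurstone (1927) and Bradley and Terry (1952). Both assign one score to each player, so neither can describe a cycle in which each of three players tends to beat the next. Models with several latent skills, such as those of Chen and Joachims (2016) and Spearing et al. (2023), allow such cycles.

Lee and Chen (2026) gave these models a statistical theory by placing the logit matrix in a nuclear norm ball. Suppose each pair has $T$ opportunities to meet, each realized with probability of order $p_n$. Their main theorem states that, for fixed $T$ and $p_n\gtrsim\log(n)/n$, the constrained maximum likelihood estimator satisfies

$$
\frac{\|\hat\Pi-\Pi^*\|_F^2}{n^2-n}\lesssim\frac{C_n}{\sqrt{np_n}} \tag{1}
$$

with probability $1-O(1/n)$. They prove a lower bound of the same order, with a constant below $10^{-6}$, and leave optimality for diverging $T$ open. These results identify the order of the number of matches needed for a given accuracy, but not the number.

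We prove that the minimax risk is asymptotic to $C_n/\sqrt{54\,nTp_n}$ whenever $p_n/T\to0$. This is an exact asymptotic in the sense of Pinsker (1980). The main difficulty is the link function. The constraint concerns the logits, and an entrywise nonlinear map does not preserve low rank. The link also cannot be linearized uniformly, because some logits may be arbitrarily large. We construct an estimator whose error against any fixed direction is small in expectation, with the best possible constant. Monotonicity of the link then converts this property into a risk bound, with no linearization.

Our work is related to one-bit matrix completion (Davenport et al., 2014; Cai and Zhou, 2013; Klopp et al., 2015) and to matrix estimation under a nuclear norm bound on the mean (Koltchinskii et al., 2011; Chatterjee, 2015). Recent work on comparisons includes Bayesian intransitive models (Okahara et al., 2026) and low-rank task-specific scores (Li et al., 2026). To our knowledge, the minimax results in this literature hold up to constant or logarithmic factors.

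Section 2 gives the setting and discusses the closest results. Section 3 states the theorems, Section 4 constructs the estimator, and Section 5 lists open questions. Appendix A contains auxiliary results, and Appendix B proves the theorems.

## 2 Approximate Low-rank Model and Its Minimax Risk

### 2.1 Setting and Loss Functions

Players $i<j$ meet $n_{ij}$ times. Given these counts, all matches are independent, and $i$ beats $j$ with probability $\pi^*_{ij}=g(m^*_{ij})$, where $g(x)=(1+e^{-x})^{-1}$. The parameter space is

$$
\mathcal K=\{M\in\mathbb R^{n\times n}:M=-M^\top,\ \|M\|_*\le C_nn\}.
$$

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for the nuclear, Frobenius and operator norms. For an estimate $\hat\Pi=g(\hat M)$, let $L_F$, $L_H$ and $L_J$ be the averages over $i\ne j$ of

$$
(\hat\pi_{ij}-\pi^*_{ij})^2,\qquad
\Big(\sqrt{\hat\pi_{ij}}-\sqrt{\pi^*_{ij}}\Big)^2+\Big(\sqrt{1-\hat\pi_{ij}}-\sqrt{1-\pi^*_{ij}}\Big)^2,\qquad
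\tfrac14(\hat\pi_{ij}-\pi^*_{ij})(\hat m_{ij}-m^*_{ij}),
$$

respectively. The first is the loss in (1). The third is a quarter of the symmetrized Kullback–Leibler divergence, and is convex in $\hat\Pi$. Cauchy–Schwarz and the inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ give

$$
L_F\le L_H\le L_J. \tag{2}
$$

### 2.2 Comparison with Related Work

The closest exact results concern a fixed-rank matrix in additive Gaussian noise of variance $1/n$. There, optimal singular value shrinkage incurs loss $x^2$ from a singular value $x\le1$, and loss $2-x^{-2}$ from a singular value $x>1$ (Shabalin and Nobel, 2013; Gavish and Donoho, 2017). The worst loss per unit of nuclear norm is therefore

$$
c_*=\max_{x\ge1}\frac{2-x^{-2}}{x}=\frac43\sqrt{\frac23},
$$

attained at $x=\sqrt{3/2}$. Gavish and Donoho (2014) compare shrinkage rules over nuclear norm balls in this way. Nadakuditi (2014) allows missing entries, and Pourkamali et al. (2023) study invariant priors of growing rank.

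The number $c_*$ thus comes from earlier work, and our constant is $c_*/8=1/\sqrt{54}$. Our contribution is to prove that it governs the nonlinear comparison model, against all estimators and uniformly over $\mathcal K$. This class contains matrices of full rank, with unbounded entries and arbitrarily concentrated singular vectors.

## 3 Theoretical Results

All limits are taken as $n\to\infty$. We use two conditions.

**Assumption 1.** The counts $n_{ij}\sim\mathrm{Binomial}(T,p_{ij})$, $i<j$, are independent. The integer $T\ge1$ and the rates $p_{ij}>0$ are known and may depend on $n$. We put $p_n=\min_{i<j}p_{ij}$ and $d=nTp_n$.

**Assumption 2.** $C_n\gtrsim1$ and $C_n\sqrt d=o(\min\{n,d\})$.

Assumption 1 allows the rates to have different orders of magnitude. For bounded $T$, the second part of Assumption 2 says exactly that the bound (1) tends to zero. For fixed $C_n$ it permits $d\to\infty$ at any slow speed, so the comparison graph may be disconnected. The requirement $C_n\sqrt d=o(n)$ matters only for large $T$. When $C_n\sqrt d\gtrsim n$, raw win frequencies already have mean squared error $O(n/d)=O(C_n/\sqrt d)$.

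**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $p_n/T\to0$. For every $\varepsilon>0$ there is a $\delta>0$, depending only on $\varepsilon$, such that the estimator of Algorithm 1 satisfies*

$$
\sup_{M^*\in\mathcal K}E\,L_J\le(1+\varepsilon)\frac{C_n}{\sqrt{54\,nTp_n}}
$$

*for all large $n$. The estimator does not use $C_n$.*

The condition $p_n/T\to0$ covers all sparse designs and all designs with diverging $T$. The next theorem shows that the constant is optimal even for the weakest of the three losses.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $p_{ij}=p_n$ for all pairs. Then*

$$
\inf_{\hat\Pi}\sup_{M^*\in\mathcal K}E\,L_F\ge(1-o(1))\frac{C_n}{\sqrt{54\,nTp_n}}.
$$

By (2), for a common rate with $p_n/T\to0$ and each $L\in\{L_F,L_H,L_J\}$,

$$
\inf_{\hat\Pi}\sup_{M^*\in\mathcal K}E\,L=(1+o(1))\frac{C_n}{\sqrt{54\,nTp_n}}.
$$

When $T$ is bounded and $p_n$ stays away from zero, we do not obtain the exact constant. The following bound also covers that case, and is within a factor $\sqrt{54}/4<1.84$ of Theorem 2.

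**Proposition 3.** *Under Assumptions 1 and 2, for every $\varepsilon>0$, an estimator based on one convex program and not using $C_n$ satisfies $\sup_{\mathcal K}E\,L_J\le(1+\varepsilon)C_n/(4\sqrt d)$ for all large $n$.*

**Remark 4.** For $L_F$, both theorems extend to any strictly increasing link $g:\mathbb R\to(0,1)$ with $g(-x)=1-g(x)$, $g'\le g'(0)$ and bounded third derivative. The constant $1/\sqrt{54}$ becomes $\sqrt{8/27}\,g'(0)$, which is $2/\sqrt{27\pi}$ for the Thurstone link. To see this, replace $M/2$ below by $2g'(0)M$, replace $\tanh$ by $\psi(\theta)=2g(\theta/(2g'(0)))-1$, and replace $\log\cosh$ by a primitive of $\psi$. The arguments for $L_F$ use only that $\psi$ is odd, increasing, 1-Lipschitz and bounded by one, with $|\psi(\theta)-\theta|\lesssim|\theta|^3$.

**Remark 5.** The estimator of Lee and Chen needs $C_n$ but not the sampling rates. Ours needs the rates but not $C_n$. Their bound holds with high probability, whereas the exact constant here concerns expected loss.

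## 4 Computation

The estimator builds a small subspace from part of the data, and fits the logits on that subspace using another part. We describe the data split, the fit and the full procedure in turn.

### 4.1 Rescaling and splitting the data

Keep each match between $i$ and $j$ with probability $p_n/p_{ij}$, so that all rates equal $p=p_n$. Call the design *very sparse* if $d\le n^{1/4}$. In that case, keep one random match from each pair that has met, and reset $(T,p)$ to $(1,1-(1-p)^T)$ and $d$ to $nTp$. This changes $d$ by a factor $1+o(1)$.

Fix $\delta\le1/10$ with $1/\delta$ an integer, and put

$$
K=\delta^{-4},\qquad J=\delta^{-3},\qquad \beta=(1-\delta)/K,\qquad \Lambda=3/\sqrt\delta,\qquad s=\sqrt d/n.
$$

Place the matches of each pair uniformly at random in distinct slots $t=1,\dots,T$. Slot $t$ receives the label $(t-U_{ij})/T$, where the $U_{ij}$ are independent and uniform on $(0,1)$. Cut $[0,1]$ into one interval of length $\delta$ and $K$ intervals of length $\beta$. The labels then divide the slots into folds $0,1,\dots,K$.

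For a nonempty set $S$ of folds, let $\rho_S$ be the total length of its intervals. Using only the matches in $S$, define

$$
(Z_S)_{ij}=\frac{\text{wins minus losses of $i$ against $j$}}{\rho_S\sqrt d},\qquad
\Delta_S=\operatorname{diag}\Big(\frac{\text{number of matches of }i}{\rho_Sd}\Big).
$$

Let $R_S$ be the coordinate projection onto $\{i:(\Delta_S)_{ii}\le1+\delta\}$, and put $\tilde Z_S=R_SZ_SR_S$. This is the trimming device of Feige and Ofek (2005). We abbreviate the index $\{l\}$ to $l$.

### 4.2 Fitting on a subspace

Let $\Phi(\Theta)=s^2\sum_{i,j}\log\cosh(\Theta_{ij}/s)$. Its gradient is the entrywise map $\phi(\Theta)=s\tanh(\Theta/s)$. Each $Z_S$ is unbiased for

$$
F=\phi(\Theta^*),\qquad\text{where }\Theta^*=sM^*/2\text{ and hence }\pi^*_{ij}=\tfrac12(1+F_{ij}/s).
$$

Given a subspace $\mathcal V\subseteq\mathbb R^n$ with projection $P$, and a skew-symmetric $Z$, minimize

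$$
\Phi(\Theta_1+\Theta_2)-\langle\tilde Z_0,\Theta_1\rangle-\langle Z,\Theta_2\rangle+\Lambda\|\Theta_1\|_*+\delta\|\Theta_2\|_* \tag{3}
$$

over skew-symmetric $\Theta_1,\Theta_2$ with $\Theta_2=P\Theta_2P$. Put $\mathrm{Fit}(\mathcal V,Z)=\phi(\hat\Theta_1+\hat\Theta_2)$, or zero if there is no minimizer. The program is convex. It uses the expected design in place of the observed one, as in Koltchinskii et al. (2011) and Lafond (2015).

### 4.3 Estimation procedure

For a skew-symmetric $B$, let $\mathrm{Top}_a(B)$ be the span of its singular vectors with singular value above $a$.

**Algorithm 1.**

1. Compute the pilot $F_0=\mathrm{Fit}(\{0\},0)$.
2. In the very sparse case put $\Gamma=0$. Otherwise, let $\Gamma$ be skew-symmetric with $\Gamma_{ij}=\pm(F_0)_{ij}/\sqrt T$, using independent fair signs for $i<j$.
3. Put $\mathcal V_S=\{0\}$ for each $S\subseteq\{1,\dots,K\}$ of size $K-J$. For larger subsets $S$, in order of size, compute $\hat F_{S,l}=\mathrm{Fit}(\mathcal V_{S\setminus l},Z_l)$ for each $l\in S$, and then
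$$
\mathcal U_S=\mathrm{Top}_{2+2\delta}\big(\sqrt{\rho_S}(\tilde Z_S-F_0)+\Gamma\big),
$$
$$
\mathcal V_S=\mathcal U_S+\sum_{l\in S}\Big\{\mathcal V_{S\setminus l}+(Z_l-F_0)\mathcal V_{S\setminus l}+\mathrm{Top}_\delta(\hat F_{S,l}-F_0)\Big\}.
$$
4. Let $\bar F$ be the mean of $\hat F_{S,l}$ when $|S|$ is uniform on $\{K-J+1,\dots,K\}$, $S$ is uniform given its size, and $l$ is uniform in $S$.
5. Output $\hat\pi_{ij}=(1+\bar F_{ij}/s)/2$, clipped to $[1/d,1-1/d]$.

The space $\mathcal U_S$ captures strong directions missed by the pilot, and $\Gamma$ equalizes the noise level across rows. The spaces $\mathrm{Top}_\delta(\hat F_{S,l}-F_0)$ capture directions created by the link. Multiplying $\mathcal V_{S\setminus l}$ by data from the omitted fold is a version of the cavity idea behind message passing (see Montanari and Venkataramanan, 2021).

The algorithm uses $O(K2^K)$ convex programs and singular value decompositions. This number does not depend on $n$, but it is very large for small $\delta$.

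## 5 Discussions

We have found the exact minimax risk of the nuclear norm comparison model, and shown that adapting to its radius costs nothing to first order. Algorithm 1 establishes attainability and is not intended for practical use. We report no numerical experiments.

Three questions remain. The first is whether $1/\sqrt{54}$ is also the constant for bounded $T$ and non-vanishing $p_n$. The second is the exact risk for a given heterogeneous design, especially an unknown one. The third is whether a simpler estimator attains the constant. We do not know whether constrained maximum likelihood does.

## Appendix A. Auxiliary Results

Put $r=C_n\sqrt d$ and $N=\min\{n,d\}$. Then $\|\Theta^*\|_*\le r/2$ and $|F_{ij}|\le s$. Assumption 2 gives $d\to\infty$, $r\to\infty$, $r=o(N)$ and $d=o(n^2)$.

Implicit constants may depend on $\delta$ and on fixed walk lengths, except in $O(\delta)$ and $O(\sqrt\delta)$, where they are absolute. "W.h.p." means with probability $1-o(1/d)$. A bound containing $o(1)$ holds w.h.p. if it does so with any fixed $\eta>0$ in place of $o(1)$. We argue along arbitrary sequences obeying the stated bounds, so the conclusions are uniform in $M^*$ and in the variables conditioned on.

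### A.1 The noise

Each slot records $1$, $-1$ or $0$, for a win, a loss or no match. These variables are independent, with mean $pF_{ij}/s$ and second moment $p$. Let $T^S_{ij}$ count the slots of pair $(i,j)$ in $S$. It has mean $\rho_ST$ and differs from its mean by $O(1)$. Given the labels,

$$
E(Z_S)_{ij}=\frac{T^S_{ij}}{\rho_ST}F_{ij},\qquad
\rho_S\operatorname{Var}(Z_S)_{ij}=\frac{T^S_{ij}}{\rho_ST}\Big(\frac1n-\frac{F_{ij}^2}T\Big).
$$

As a function of the labels, $EZ_S-F$ has independent centered entries above the diagonal, bounded by $O(\sqrt{p/(nT)})$. Hoeffding's inequality and a net of the sphere bound its norm by $O(\sqrt{p/T})$ with probability at least $1-2e^{-n}$. Apply Hoeffding's inequality to the row sums as well. Then w.h.p., uniformly in $S$ and $i$,

$$
\|EZ_S-F\|=o(1),\quad E(\Delta_S)_{ii}=1+o(1),\quad
\rho_S\sum_j\operatorname{Var}(Z_S)_{ij}=1-\frac{\|F_{i\cdot}\|^2}{T}+o(1). \tag{4}
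$$

For the upper bounds we condition on such labels, so the folds are independent. If $S$ contains all folds, (4) holds without the condition $p/T\to0$.

Let $W_S=Z_S-EZ_S$ and $\mathrm i=\sqrt{-1}$. We use two kinds of Hermitian matrix:

- $H=\mathrm i\sqrt{\rho_S}\,W_S$.
- $H=\mathrm i(\sqrt{\rho_S}\,W_S+\Gamma)$, where $0\notin S$ and we condition on a value of fold 0 with $\|F-F_0\|\le2\Lambda$.

Both have zero diagonal and independent centered entries above it, with

$$
E|H_{ij}|^2=O(1/n),\qquad E|H_{ij}|^4=O(1/(nN)),\qquad v_i:=\sum_jE|H_{ij}|^2\le1+o(1).
$$

For the second kind, $v_i=1+o(1)$ uniformly. In the very sparse case, this follows from $\|F_{i\cdot}\|^2/T\le p\to0$. Otherwise, $\Gamma$ adds the variance $\|(F_0)_{i\cdot}\|^2/T$, which is within $4\Lambda\sqrt{p/T}$ of $\|F_{i\cdot}\|^2/T$.

We drop the index $S$ and write $\tilde H=RHR$.

**Lemma 6.** *The following hold w.h.p.*

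1. *$\|(I+\Delta)^{-1/2}H(I+\Delta)^{-1/2}\|\le1+o(1)$, and hence $\|\tilde H\|\le2+\delta+o(1)$.*
2. *$\|RFR-F\|=o(1)$. Outside the very sparse case, $R=I$.*
3. *$\|PHP\|=o(1)$ for any given real projection $P$ of rank $O(r)$.*

*Proof.* By Bernstein's inequality, $|\Delta_{ii}-1|>\eta$ has probability at most $2e^{-c_\eta d}$. So $E\|RFR-F\|_F^2\le4de^{-c_\delta d}$, and $\Delta=I+o(1)$ w.h.p. when $d>n^{1/4}$. This proves part 2.

Suppose $d>n^{1/4}$. We use the following bound of Brailovskaya and van Handel (2024, Section 2). Let $X$ be a sum of independent centered Hermitian $n\times n$ matrices of norm at most $b$. Put $\sigma^2=\|EX^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-2ne^{-t}$,

$$
\|X\|\le2\sigma+C\big\{(v\sigma)^{1/2}\log^{3/4}n+vt^{1/2}+b^{1/3}\sigma^{2/3}t^{2/3}+bt\big\},
$$

where $C$ is absolute. Take the slots and the random signs as summands, and $t=4\log n$. For both $H$ and $PHP$ we have $b=O(N^{-1/2})$ and $v=O(n^{-1/2})$. The values of $\sigma^2$ are $\max_iv_i$ and $O(r/n)$, respectively. Parts 1 and 3 follow.

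Now suppose $d\le n^{1/4}$. Part 3 follows from Markov's inequality, since $E\|PHP\|_F^2=O(r^2/n)=O(d^{-2})$. For part 1, we use Theorem 2.5 and Lemma 4.1 of Benaych-Georges et al. (2020). They concern the spectral radius $\varrho$ of the nonbacktracking matrix of a Hermitian $H$ with independent centered upper entries.

- If $\max_i v_i\le1$, $E|H_{ij}|^2\le a/n$ with $a\ge1$, and $|H_{ij}|\le1/q$ with $2\le q\le n^{1/13}a^{-1/12}$, then $P(\varrho\ge1+\eta)\le Cn^{3-cq\log(1+\eta)}$.
- For real $\lambda>\max\{\varrho,\max|H_{ij}|\}$, the following matrix $Q(\lambda)$ is nonsingular:
$$
Q_{ii}=1+\sum_k\frac{|H_{ik}|^2}{\lambda^2-|H_{ik}|^2},\qquad Q_{ij}=-\frac{\lambda H_{ij}}{\lambda^2-|H_{ij}|^2}\quad(i\ne j).
$$

Here $|H_{ij}|=O(d^{-1/2})$. Rescaling by $1+o(1)$ and taking $q=d^{1/4}$ gives $\varrho<\lambda:=1+\eta$ w.h.p. Since $Q$ tends to $I$ at infinity, continuity gives $Q(\lambda)\succ0$.

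Let $\Sigma=\operatorname{diag}(\sum_j|H_{ij}|^2)$. Row $i$ of $\lambda Q(\lambda)-(\lambda I+\Sigma/\lambda-H)$ has absolute sum $o(1)\Sigma_{ii}$. Diagonal dominance therefore gives $H\preceq\lambda I+(1+o(1))\Sigma$. Since $T=1$, we have $\Sigma_{ii}^{1/2}\le\Delta_{ii}^{1/2}+O(\sqrt p)$. Hence $H\preceq(1+\eta+o(1))(I+\Delta)$. Complex conjugation gives the same bound for $-H$. ∎

### A.2 Spectral projections

For $x\in\mathbb R$, define the probability measure

$$
\nu_x(dy)=\frac{\sqrt{4-y^2}}{2\pi(1-xy+x^2)}1_{\{|y|<2\}}\,dy+1_{\{|x|>1\}}(1-x^{-2})\,\delta_{x+1/x}(dy),
$$

where the last term is a point mass. Put $\bar f(x)=\int f\,d\nu_x$.

The next lemma adapts the spiked and isotropic laws (Benaych-Georges and Nadakuditi, 2011; Knowles and Yin, 2013) to sparse noise and growing rank. Its proof uses walk expansions, as in Sodin (2007) and Massoulié (2014), and color coding (Alon et al., 1995).

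**Lemma 7.** *Let $H$ be of the second kind. Let $B$ be $\mathrm i$ times a deterministic real skew-symmetric matrix, with $\|B\|=O(1)$ and $\|B\|_F^2=O(r)$. If $Y$ is Hermitian and $\|Y-B-\tilde H\|=o_P(1)$, then for every continuous $f$,*

$$
\|Bf(Y)B-B^2\bar f(B)\|=o_P(1).
$$

*The same holds with $\tilde H=\mathrm iG$, where $G$ is skew-symmetric with independent $N(0,1/n)$ upper entries.*

*Proof.* In the Gaussian case take $R=I$. The standard bounds $\|G\|\le2+o_P(1)$ and $\|PGP\|=O_P(\sqrt{r/n})$ then replace Lemma 6, and the argument is the one for $d>n^{1/4}$.

*Step 1: a recurrence.* Let $H^{(k)}_{ij}$ be the sum of $H_{i_0i_1}\cdots H_{i_{k-1}i_k}$ over distinct $i_0,\dots,i_k$ with $i_0=i$ and $i_k=j$. Put $H^{(0)}=I$, $H^{(-1)}=0$ and $V=\operatorname{diag}(v_i)$. For a fixed unit vector $e$, we claim that

$$
E\|(HH^{(k)}-H^{(k+1)}-VH^{(k-1)})e\|^2=O(1/N). \tag{5}
$$

Coordinate $i$ of $HH^{(k)}e$ is a sum over walks $i,i_0,\dots,i_k$. Those that do not return to $i$ give $H^{(k+1)}e$. For the others, note that products of centered functions of the entries are orthogonal when their edge sets differ.

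If $i=i_a$ with $a\ge2$, the walk has $k+1$ distinct edges and $k+1$ vertices. Given $i$, at most two such walks share an edge set. Their total contribution to the second moment is $O(n^kn^{-k-1})$.

If $i=i_1$, we obtain a self-avoiding walk $\gamma$ of length $k-1$ from $i$, multiplied by

$$
\sum_{j\notin\gamma}|H_{ij}|^2=v_i+\sum_{j\notin\gamma}\big(|H_{ij}|^2-E|H_{ij}|^2\big)-\sum_{j\in\gamma}E|H_{ij}|^2.
$$

The first term gives $VH^{(k-1)}e$. In the second, at most two pairs $(\gamma,j)$ share an edge set, so it contributes $O(n\cdot(nN)^{-1})$. The third contributes $O(n^{-2})$. This proves (5).

*Step 2: trimming.* Fix a real projection $P$ of rank $O(r)$, and put $X_k=H^{(k)}P$. Summing (5) over a basis of its range gives, in operator norm,

$$
HX_k=X_{k+1}+VX_{k-1}+o_P(1).
$$

We show that $H$ may be replaced on the left by $\tilde H$. Only the very sparse case needs an argument.

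For $k\ge1$, condition on the pairs not involving $i$. Then $\Delta_{ii}-E\Delta_{ii}=\sum_ja_j$ and $(H^{(k)}e)_i=\sum_jb_j$, with independent centered pairs $(a_j,b_j)$. Expanding,

$$
E\Big(\sum a_j\Big)^2\Big|\sum b_j\Big|^2\le\Big(3\sum Ea_j^2+\max_j\|a_j\|_\infty^2\Big)\sum E|b_j|^2=O(1/d)\sum E|b_j|^2.
$$

Since $E\|H^{(k)}e\|^2=O(1)$, we get $E\|(\Delta-E\Delta)X_k\|_F^2=O(r/d)$. This also holds for $k=0$.

On trimmed coordinates, $1+\Delta_{ii}\lesssim(\Delta_{ii}-E\Delta_{ii})^2$. Hence $\|(I+\Delta)^{1/2}(I-R)X_k\|=o_P(1)$. By Lemma 6(1), both $(I-R)X_k$ and $RH(I-R)X_k$ are $o_P(1)$. Therefore

$$
\tilde HX_k=X_{k+1}+VX_{k-1}+o_P(1). \tag{6}
$$

Define the Chebyshev polynomials $U_k$ by $\sum_kz^kU_k(y)=(1-zy+z^2)^{-1}$, so that $U_{k+1}=yU_k-U_{k-1}$. Since $V=I+o(1)$, induction gives $U_k(\tilde H)P=X_k+o_P(1)$.

*Step 3: $\|PX_k\|=o_P(1)$ for $k\ge1$.* In the very sparse case, orthogonality gives $E\|PX_k\|_F^2=O(r^2/n)=o(1)$.

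Otherwise, color the players independently and uniformly with $0,\dots,k$, and let $I_a$ project onto color $a$. Then $PX_k$ is $(k+1)^{k+1}$ times the average over colorings of

$$
P(I_0HI_1)(I_1HI_2\cdots HI_kP).
$$

The two bracketed factors are independent. The last has rank $O(r)$, and has norm at most $3^{k-1}$ when $\|H\|\le3$. Condition on it, and apply Lemma 6(3) to the sum of its range and the range of $I_0P$. This shows that the product is $o_P(1)$, uniformly in the coloring. On the event $\|H\|\le3$ all the products are bounded, so their average is also $o_P(1)$.

*Step 4: adding $B$.* For each $\eta>0$, the matrix $B$ has $O(r)$ singular values above $\eta$. Steps 2 and 3 thus give $BU_k(\tilde H)B=o_P(1)$ for $k\ge1$. The generating function yields the identity

$$
U_k(B+\tilde H)=U_k(\tilde H)+\sum_{a=0}^{k-1}U_a(\tilde H)\,B\,U_{k-1-a}(B+\tilde H).
$$

Multiply by $B$ on both sides. Only the term $a=0$ survives, so induction gives $BU_k(Y)B=B^{k+2}+o_P(1)$.

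It remains to check that $\int U_k\,d\nu_x=x^k$. For $|x|<1$, this is the orthonormality of the $U_k$ under the semicircle law, and $|x|=1$ follows by dominated convergence. For $|x|>1$, the density contributes $x^{-k-2}$ and the atom contributes $x^k-x^{-k-2}$. The lemma therefore holds for polynomials. Uniform approximation on a bounded interval extends it to continuous $f$. ∎

### A.3 The convex program

**Lemma 8.** *Suppose $\|\tilde Z_0-F\|<\Lambda$ and $\|P(Z-F)P\|<\delta$. Then (3) has a minimizer. With $\hat\Theta=\hat\Theta_1+\hat\Theta_2$, $\hat F=\phi(\hat\Theta)$ and $D=F-\hat F$,*

$$
\|\tilde Z_0-\hat F\|\le\Lambda,\qquad\|D\|\le2\Lambda,\qquad\|PDP\|\le2\delta,
$$

$$
\|D\|_F^2\le\langle D,\Theta^*-\hat\Theta\rangle\le\langle D,\Theta^*\rangle\le\Lambda r. \tag{7}
$$

*Proof.* The function $\Phi(\Theta)-\langle F,\Theta\rangle$ is minimized at $\Theta^*$, so the strict inequalities make (3) coercive. First-order optimality gives $\|\tilde Z_0-\hat F\|\le\Lambda$ and $\|P(Z-\hat F)P\|\le\delta$. These imply the first display.

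Differentiating along the ray through the minimizer gives

$$
\langle\tilde Z_0-\hat F,\hat\Theta_1\rangle+\langle Z-\hat F,\hat\Theta_2\rangle=\Lambda\|\hat\Theta_1\|_*+\delta\|\hat\Theta_2\|_*.
$$

By the hypotheses, replacing $\tilde Z_0$ and $Z$ by $F$ lowers the left side by at most the right side. Hence $\langle D,\hat\Theta\rangle\ge0$, which is the middle inequality of (7). The first holds because $\phi$ is entrywise increasing and 1-Lipschitz. The last follows from $\|D\|\le2\Lambda$ and $\|\Theta^*\|_*\le r/2$. ∎

## Appendix B. Proof of Theoretical Results

### B.1 Proof of Theorem 1

*Step 1: a good event.* By (4) and Lemma 6, $\|\tilde Z_0-F\|\le(2+\delta)/\sqrt\delta+o(1)<\Lambda$ w.h.p. Condition on such a value of fold 0. Then $A=F-F_0$ is deterministic, and Lemma 8 gives $\|A\|\le2\Lambda$ and $\|A\|_F^2\le\Lambda r$.

Let $Y_S$ be $\mathrm i$ times the matrix defining $\mathcal U_S$. By Lemma 6, w.h.p.

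$$
Y_S=\mathrm i\sqrt{\rho_S}\,A+\tilde H+o(1),\qquad\|\tilde H\|\le2+\delta+o(1). \tag{8}
$$

By Weyl's inequality, $\dim\mathcal U_S$ is then at most the number of singular values of $A$ above $\delta/2$, which is $O(r)$.

Let $P_S$ project onto $\mathcal V_S$, and note that $\mathcal V_{S\setminus l}$ is independent of fold $l$. If its dimension is $O(r)$, Lemma 6(3) shows that Lemma 8 applies w.h.p. to $\hat F_{S,l}$. Then $\|\hat F_{S,l}-F_0\|_F^2\le4\Lambda r$ for each $l$, so $\dim\mathcal V_S=O(r)$. By induction on $|S|$, the event $\mathcal E$ that Lemma 8 applies to every fit holds w.h.p.

*Step 2: reduction to one direction.* From now on, expectations also average over $(S,l)$ as in Algorithm 1. Put $D=F-\hat F_{S,l}$. We will show that, uniformly over deterministic unit vectors $u\in\mathbb C^n$,

$$
E\big[1_{\mathcal E}\,|u^*Du|\big]\le c_*+O(\sqrt\delta)+o(1), \tag{9}
$$

where $u^*$ is the conjugate transpose. Expanding $\Theta^*$ in its complex eigenvectors and using (7) then gives

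$$
E\big[1_{\mathcal E}\langle D,\Theta^*-\hat\Theta\rangle\big]\le\big(c_*+O(\sqrt\delta)+o(1)\big)\,r/2.
$$

The loss $L_J$ of a single fit equals $\frac n{n-1}\langle D,\Theta^*-\hat\Theta\rangle/(4d)$, and $c_*r/(8d)=C_n/\sqrt{54d}$. By convexity, the loss of the averaged fit is at most the average loss.

Clipping can increase the loss of an entry only if $\pi^*_{ij}$ lies beyond the same clipping point. The new loss is then at most $|m^*_{ij}|/d$. Since $\sum|m^*_{ij}|\le n\|M^*\|_F\le C_nn^2$, clipping adds $O(C_n/d)$. It also ensures that $L_J=O(C_n+\log d)$ always, so the excluded events contribute $o(C_n/\sqrt d)$. The theorem therefore follows from (9).

*Step 3: removing the link.* Put $x=P_Su$, $w=u-x$ and $x_l=P_{S\setminus l}u$. Let $a_j$ be the average of $\|P_Su\|^2$ over sets of size $j$. Since $\mathcal V_{S\setminus l}\subseteq\mathcal V_S$,

$$
E\|x-x_l\|^2=\frac1J\sum_{j=K-J+1}^KE(a_j-a_{j-1})\le\frac1J,\qquad\text{so}\qquad\Lambda E\|x-x_l\|\le3\delta. \tag{10}
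$$

Write $D=A-B'$ with $B'=\hat F_{S,l}-F_0$. The construction of $\mathcal V_S$ gives $\|B'w\|\le\delta$, so $|u^*B'u-x^*B'x|\le2\delta$. On $\mathcal E$, Lemma 8 gives $|x^*Dx|\le2\delta+4\Lambda\|x-x_l\|$. Also,

$$
u^*Du=(u^*Au-x^*Ax)-(u^*B'u-x^*B'x)+x^*Dx.
$$

Since $A$ is skew-symmetric, it follows that

$$
E\big[1_{\mathcal E}|u^*Du|\big]\le E\big[\,|w^*Aw|+2|w^*Ax|\,\big]+O(\delta). \tag{11}
$$

Let $P'$ be the deterministic projection onto the complex span of $u$ and $\mathrm{Top}_\delta(A)$. It has rank $O(r)$. Put $t=\|w\|^2$ and $z=P'w$. Then

$$
\|x\|^2=1-t,\qquad\|z\|\ge|u^*w|=t,\qquad\|w-z\|^2=t-\|z\|^2,\qquad\|A(w-z)\|\le\delta. \tag{12}
$$

*Step 4: the term $w^*Aw$.* Choose a continuous $f$ with values in $[0,1]$, equal to one for $|y|\le2+2\delta$ and zero for $|y|\ge2+3\delta$. If $|a|>1+3\sqrt\delta$, then $f$ vanishes at the atom of $\nu_a$, so $a^2\bar f(a)=1$. Thus $a^2\bar f(a)\le(1+3\sqrt\delta)^2$ for all $a$.

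We have $I-P_S\preceq f(Y_S)$ and $\rho_S\ge(1-\delta)^2$. Lemma 7 and (8) therefore give

$$
\|A(I-P_S)\|\le1+O(\sqrt\delta)+o_P(1).
$$

The left side never exceeds $2\Lambda$. By (12), $|w^*Aw|\le\|z\|\|Aw\|+\delta$. Hence

$$
E|w^*Aw|\le E\big[\|z\|\sqrt t\,\big]+O(\sqrt\delta)+o(1). \tag{13}
$$

*Step 5: the term $w^*Ax$.* Fix $S$ and put $h=|S|^{-1}\sum_{l\in S}W_lx_l$. By construction, $w$ is orthogonal to each $(Z_l-F_0)x_l$. Moreover, $Z_l-F_0=A+W_l+o(1)$. Averaging over $l$ gives

$$
|w^*Ax|\le\|w-z\|\|h\|+\|P'h\|+\frac{2\Lambda}{|S|}\sum_{l\in S}\|x-x_l\|+o(1). \tag{14}
$$

Since $x_l$ is independent of $W_l$, we have $E\|P'W_lx_l\|^2=O(r/n)$, and so $E\|P'h\|=o(1)$. The same independence, (4) and $\|x_l\|\le\|x\|$ give

$$
E\|W_lx_l\|^2\le\beta^{-1}E\|x\|^2+o(1).
$$

For $l\ne l'$, condition on everything except folds $l$ and $l'$. Then $x_l$ depends only on fold $l'$, and $x_{l'}$ only on fold $l$. The conditional expectation factorizes:

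$$
E\big[(W_lx_l)^*W_{l'}x_{l'}\big]=\sum_{i,j,k}E\big[(W_l)_{ij}(x_{l'})_k\big]\;E\big[(W_{l'})_{ik}\overline{(x_l)_j}\big].
$$

The upper entries of $W_l$ are orthogonal in $L^2$ and have variance $O(1/n)$. Bessel's inequality gives

$$
\sum_{i,j,k}\big|E[(W_l)_{ij}(x_{l'})_k]\big|^2=O(1/n)\,E\|x_{l'}\|^2=O(1/n).
$$

The other array satisfies the same bound. By Cauchy–Schwarz, each cross term is $O(1/n)$. Since $|S|\beta=\rho_S$, we conclude that

$$
E\|h\|^2\le E(1-t)+O(\delta)+o(1). \tag{15}
$$

*Step 6: the constant.* Let $\kappa=\sqrt{2/3}$, so that $1/\kappa=3\kappa/2$. By (12) and the arithmetic–geometric mean inequality,

$$
\begin{aligned}
\|z\|\sqrt t+2\|w-z\|\|h\|
&\le\frac{\|z\|^2}{2\kappa}+\frac{\kappa t}2+\frac{t-\|z\|^2}\kappa+\kappa\|h\|^2\\
&\le\kappa\Big(\|h\|^2+2t-\frac34t^2\Big).
\end{aligned}
$$

Combining this with (10), (11) and (13)–(15), the left side of (9) is at most

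$$
\kappa\,E\Big(1+t-\frac34t^2\Big)+O(\sqrt\delta)+o(1).
$$

The quadratic is at most $4/3$, and $4\kappa/3=c_*$. This proves (9). ∎

### B.2 Proof of Proposition 3

Let $\tilde Z$ be the trimmed matrix built from all folds. Solve (3) with $\mathcal V=\{0\}$ and with $(\tilde Z_0,\Lambda)$ replaced by $(\tilde Z,2+2\delta)$. Convert to probabilities and clip as before. By Lemma 6, Lemma 8 applies w.h.p. and gives

$$
\langle D,\Theta^*-\hat\Theta\rangle\le(2+2\delta)\|\Theta^*\|_*+|\langle\tilde Z-F,\Theta^*\rangle|.
$$

The proof of (6) did not use $V=I+o(1)$. Its case $k=0$ gives $\tilde Hu=Hu+o_P(1)$ for a fixed unit $u$, and $E|u^*Hu|^2=O(1/n)$. Thus $u^*(\tilde Z-F)u=o_P(1)$, and this quantity is bounded on the good event. Expanding $\Theta^*$ in eigenvectors, the last term in the display has expectation $o(r)$ on that event. Step 2 of Appendix B.1 now gives $EL_J\le(1+\delta+o(1))\,r/(4d)$. ∎

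### B.3 Proof of Theorem 2

We bound a Gaussian Bayes risk and transfer the bound to comparison data. The transfer follows the channel universality method of Krzakala et al. (2016) and Deshpande et al. (2017).

Let $x_0=\sqrt{3/2}$, and let $k$ be the largest even integer not exceeding $r/(2x_0)$. Take a real skew-symmetric matrix of rank $k$ whose nonzero singular values all equal $x_0$. Let $B$ be its conjugate by a Haar orthogonal matrix.

*Step 1: the Gaussian risk.* Let $Y=B+G$, with independent noise $G$ as in Lemma 7, and let $\hat B=E[B\mid Y]$. We claim that

$$
E\|B-\hat B\|_F^2\ge(4/3-o(1))\,k. \tag{16}
$$

Almost surely $Y=\sum_jy_jE_j$, where $y_1>y_2>\dots>0$ and $E_j=a_jb_j^\top-b_ja_j^\top$ for orthonormal vectors $a_j,b_j$, $j\le n/2$. The map $Y\mapsto\hat B$ commutes with orthogonal conjugation. Changing the signs of both $a_j$ and $b_j$ fixes $Y$, so $\hat B=\sum_j\gamma_jE_j$ for some real $\gamma_j$.

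This map is also monotone, because its derivative is a positive multiple of a posterior covariance. Comparing $Y$ with the matrix obtained by exchanging two planes gives $(\gamma_i-\gamma_j)(y_i-y_j)\ge0$. Reflecting one plane gives $\gamma_jy_j\ge0$. Hence $\gamma_1\ge\gamma_2\ge\dots\ge0$. Also, $2\sum_j\gamma_j^2\le kx_0^2$.

Fix a small $\eta>0$, and let $P$ project onto $\mathrm{Top}_{2-\eta}(Y)$. By the semicircle law and $k=o(n)$, its rank is at least $c_\eta n$ with probability tending to one. The ordering of the $\gamma_j$ then implies $\|\hat B(I-P)\|=o_P(1)$. Since $\|B\|_*=kx_0$ and $\hat B$ commutes with $P$,

$$
\|B-\hat B\|_F^2\ge\|B\|_F^2-2\langle PBP,\hat BP\rangle+\|\hat BP\|_F^2-o_P(k)\ge kx_0^2-\|PBP\|_F^2-o_P(k).
$$

Let $P_B$ project onto the range of $B$. Given $B$, apply Lemma 7 to $\mathrm iY$, with a continuous $f$ between the indicators of $\{|y|>2-\eta\}$ and $\{|y|>2-2\eta\}$. The atoms of $\nu_{\pm x_0}$ have mass $1/3$. Therefore

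$$
\|PP_B\|^2\le1/3+\epsilon_\eta+o_P(1),
$$

where $\epsilon_\eta\to0$ as $\eta\to0$. Now $\|PBP\|_F\le\|PP_B\|^2\|B\|_F$ and $x_0^2(1-1/9)=4/3$. The loss is nonnegative, so this lower bound in probability gives (16).

*Step 2: the prior.* Fix $\tau>0$. Put $\Theta=B/\sqrt{1+\tau}$, $\theta=\Theta/s$ and $M^*=2\theta$. Since $\|\Theta\|_*\le r/2$, we have $M^*\in\mathcal K$.

Given its length, a column of $B$ is uniform on a sphere in $n-1$ coordinates. Its squared length is $x_0^2(P_B)_{ii}$, which has second moment $O(k^2/n^2)$. Hence $EB_{ij}^4=O(k^2/n^4)$, that is,

$$
E\theta_{ij}^4=O(k^2/d^2). \tag{17}
$$

*Step 3: replacing slots by Gaussian observations.* Let a scalar $\vartheta$ have any bounded law, and put $\mu=\tanh\vartheta$. One slot carries mutual information $p\{E\chi(\mu)-\chi(E\mu)\}$ about $\vartheta$, where

$$
\chi(\mu)=\tfrac12\{(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)\}.
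$$

We have $|\chi(\mu)-\mu^2/2|\le\mu^4$ and $|\mu-\vartheta|\le|\vartheta|^3/3$. This information therefore equals

$$
\tfrac p2\operatorname{Var}\vartheta+O(pE\vartheta^4), \tag{18}
$$

with an absolute constant.

For the observation $\sqrt t\,\vartheta+N(0,1)$, the derivative of the information in $t$ is half the minimum mean squared error (Guo et al., 2005). The derivative of that error is minus the expected squared posterior variance (Guo et al., 2011), so it lies in $[-E\vartheta^4,0]$. At $t=p$, the information therefore also equals (18).

Replace the slots one at a time by independent observations $\sqrt p\,\theta_{ij}+N(0,1)$. At each replacement, use the chain rule and apply (18) to the law of $\theta_{ij}$ given all other observations. By (17), the total change in information about $\Theta$ is

$$
O(n^2Tp\,k^2/d^2)=O(nk^2/d)=o(nk).
$$

The same bound holds in the presence of any further observation that is conditionally independent given $\Theta$.

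*Step 4: conclusion.* Let $\mathcal I(t)$ and $e(t)$ be the mutual information and the minimum expected squared Frobenius error for $\Theta$ given $Y_t=\sqrt t\,\Theta+G$. The function $e$ is nonincreasing, and the vector form of the identity of Guo et al. (2005) gives $\mathcal I'(t)=ne(t)/4$.

Since $Tp/s^2=n$, the replaced slots are equivalent to $Y_1$. Let $\mathcal D$ denote the original slots, and let $e_{\mathcal D}$ be the corresponding Bayes error. Step 3 gives

$$
I(\Theta;Y_\tau\mid\mathcal D)=\mathcal I(1+\tau)-\mathcal I(1)+o(nk)\ge\frac{n\tau}4e(1+\tau)-o(nk).
$$

The same identity, applied conditionally on $\mathcal D$, bounds the left side by $n\tau e_{\mathcal D}/4$. With (16), this yields

$$
e_{\mathcal D}\ge\frac{(4/3-o(1))\,k}{1+\tau}=\frac{(c_*-o(1))\,r}{2(1+\tau)}.
$$

Since $|\tanh\vartheta-\vartheta|\le\vartheta^2$, (17) gives $E\|F-\Theta\|_F^2=O(k^2/d)=o(k)$. For any estimator $\hat\Pi$, put $\hat F_{ij}=s(2\hat\pi_{ij}-1)$ for $i\ne j$ and $\hat F_{ii}=0$. The triangle inequality in $L^2$ gives

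$$
E\,L_F=\frac n{n-1}\cdot\frac{E\|\hat F-F\|_F^2}{4d}\ge\frac{1-o(1)}{1+\tau}\cdot\frac{C_n}{\sqrt{54d}}.
$$

The supremum over $\mathcal K$ is at least this prior average. Letting $\tau\downarrow0$ after $n\to\infty$ completes the proof. ∎
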